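# A Hessian rank criterion for polynomial complexity of split variational inequalities with a uniformly analytic operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split variational inequality problem for two Lipschitz pseudomonotone operators in Hilbert spaces, with the linear transfer operator replaced by a known nonlinear operator $\psi$. We assume that a solution lies in the unit ball and that $\psi$ has a bounded holomorphic extension to a uniform neighborhood of this ball. We prove that residual $\varepsilon$ can be reached with polynomially many operator evaluations and projections if and only if the Hessians of the scalar components of $\psi$ have finite rank. If the largest rank is $k$, then $\varepsilon^{-k-2}$ evaluations suffice up to logarithmic factors, after a preprocessing that depends only on $\psi$ and $\varepsilon$. For a bilinear operator with $p$ unknown gains, the deterministic complexity has exact order $\varepsilon^{-p-2}$. The criterion fails for $C^\infty$ operators.

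## 1. Introduction

Split problems model inverse problems in which one condition is imposed on an unknown signal and another on its measurements. We first recall the linear problems. Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H$ and $E$, and let $A:H\to E$ be bounded and linear. The split feasibility problem of Censor and Elfving [3] asks for a point $u$ with
$$u\in C\quad\text{and}\quad Au\in Q.\tag{1}$$
Its standard method is Byrne's CQ algorithm [2]. Censor, Gibali and Reich [4] extended (1) to the split variational inequality problem
$$u\in VI(C,f)\quad\text{and}\quad Au\in VI(Q,g),\tag{2}$$
where $VI(C,f)=\{u\in C:\langle f(u),x-u\rangle\ge0\ \ \forall x\in C\}$.

Zhu and Zhu [18] took $Q=C$ and replaced $A$ by a weakly continuous, strongly monotone operator $\psi$ from $C$ onto $C$. They gave a strongly convergent algorithm for finding $u\in C$ with
$$\langle f(u),\psi(x)-\psi(u)\rangle\ge0\ \ \forall x\in C\quad\text{and}\quad\psi(u)\in VI(C,g).\tag{3}$$
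Since $\psi$ enters both conditions, the substitution $y=\psi(u)$ turns (3) into (2) for the operators $f\circ\psi^{-1}$ and $g$, with $A=I$. Motivated by their work, we consider the problem in which the nonlinearity does not cancel:
$$u\in VI(C,f)\quad\text{and}\quad\psi(u)\in VI(Q,g).\tag{4}$$

Several methods are available for (4) when $f=g=0$. The analysis in [11] assumes that the proximity function is convex, while the methods in [7, 17] reach local optima or stationary points. See also [14] for nonconvex semialgebraic sets. In finite-dimensional global optimization, Vavasis [16] handles one quadratic objective with $p$ negative eigenvalues by solving $O(\varepsilon^{-p/2})$ convex programs. Basu and Oertel [1] bound the oracle complexity of convex minimization over a nonconvex set in terms of its Helly number. These results leave open the following question: *for which operators $\psi$ can (4) be solved globally, in a Hilbert space, at a polynomial rate?*

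In this paper, we answer this question for uniformly analytic $\psi$, Lipschitz pseudomonotone $f,g$, and solutions in the unit ball $B$. Put
$$k(\psi)=\sup\{\operatorname{rank}\nabla^2\langle\eta,\psi\rangle(x):x\in B,\ \eta\in E\}.$$
We show that a polynomial rate for the residuals is possible exactly when $k(\psi)<\infty$ (Theorem 3.5). This condition can be tested on any small open set. It does not require the nonlinearity to be confined to finitely many fixed directions. The main step is therefore a passage from local to global: we prove that the whole graph of $\psi$ lies near polynomially many affine subspaces contained in it.

We then identify the polynomial operators that satisfy the criterion (Corollary 3.7) and find the exact complexity for a bilinear model (Theorem 3.8). For general $\psi$, our upper and lower exponents are both linear in $k(\psi)$ but do not coincide.

## 2. Preliminaries

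Let $B$ be the closed unit ball of $H$, and let $\operatorname{proj}_C$ denote the metric projection. Recall that $f:H\to H$ is

- pseudomonotone if $\langle f(v),u-v\rangle\ge0$ implies $\langle f(u),u-v\rangle\ge0$;
- $1$-inverse strongly monotone if $\langle f(u)-f(v),u-v\rangle\ge\|f(u)-f(v)\|^2$ for all $u,v$.

An operator of the second kind is pseudomonotone and $1$-Lipschitz.

Put $\Omega_\tau=\{z\in H_{\mathbb C}:\operatorname{dist}(z,B)<\tau\}$. We call $\psi:B\to E$ *uniformly analytic* if it extends to a bounded holomorphic map $\Omega_{2\tau}\to E_{\mathbb C}$ for some $\tau>0$. The extension is real on real points. By the Cauchy estimates, each of its derivatives is bounded on $\Omega:=\Omega_\tau$. Every continuous polynomial is uniformly analytic.

An *instance* consists of nonempty closed convex sets $C,Q$ and pseudomonotone $1$-Lipschitz operators $f:H\to H$, $g:E\to E$ such that (4) has a solution in $B$. For $x\in H$, set
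$$\bar x=\operatorname{proj}_C\big[x-\tfrac12f(x)\big],\qquad r_f(x)=\|x-\bar x\|,\qquad d_f(x)=x-\bar x-\tfrac12\big(f(x)-f(\bar x)\big).$$
Define $r_g,d_g$ in the same way from $Q$ and $g$. Note that $r_f(x)\ge\operatorname{dist}(x,C)$, with equality if $f=0$. An *$\varepsilon$-solution* is a point $u\in B$ with
$$r_f(u)\le\varepsilon\quad\text{and}\quad r_g(\psi(u))\le\varepsilon.$$

An algorithm knows $\psi$ and $\varepsilon$. It learns about the instance through *calls*, each of which evaluates $f$, $g$, $\operatorname{proj}_C$ or $\operatorname{proj}_Q$ at one point. Other computations are not counted. Let $N_\psi(\varepsilon)\le\infty$ be the least number of calls with which a deterministic algorithm returns an $\varepsilon$-solution of every instance. The letter $c$ denotes positive constants that may depend on $\psi$ and may change from line to line.

The first lemma is the usual estimate of projection and contraction methods, see [15].

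**Lemma 2.1.** *Let $f$ be pseudomonotone and $1$-Lipschitz. If $r_f(x)>0$, then $d_f(x)\ne0$ and*
$$\langle d_f(x),x-u\rangle\ge\tfrac13r_f(x)\|d_f(x)\|\qquad\forall u\in VI(C,f).$$

*Proof.* The projection inequality gives $\langle x-\frac12f(x)-\bar x,\bar x-u\rangle\ge0$, and pseudomonotonicity gives $\langle f(\bar x),\bar x-u\rangle\ge0$. Hence $\langle d_f(x),\bar x-u\rangle\ge0$. By the Lipschitz condition, $\langle d_f(x),x-\bar x\rangle\ge\frac12r_f(x)^2$ and $\|d_f(x)\|\le\frac32r_f(x)$. ∎

The next lemma restates the Schwarz lemma and the classical minimum modulus estimate.

**Lemma 2.2.** *Let $x_0\in\operatorname{int}B$, and let $u$ be holomorphic on $\Omega$ with $|u|\le1$.*

*(i) If $u(x)=O(\|x-x_0\|^m)$ as $x\to x_0$ in $H$, then $|u|\le\vartheta^m$ on $B$, where $\vartheta\in(0,1)$ depends only on $\tau$.*

*(ii) If $u(x_0)\neq0$, there is $c_0>0$ such that, for all $\delta\in(0,\frac12)$, every $x\in B$ lies within $\delta$ of a point $x'\in\operatorname{int}B$ with $|u(x')|\ge\delta^{c_0}$.*

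*Proof.* Let $\omega$ map $\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<\tau/2\}$ conformally onto the unit disc, with $\omega(0)=0$ and $\omega'(0)>0$. By symmetry, $\omega$ is real and increasing on $[0,1]$. Put $\vartheta=\omega(1)$. For $x\in B$, the function $v(w)=u(x_0+\omega^{-1}(w)(x-x_0))$ is holomorphic in the disc. The Schwarz lemma gives (i).

For (ii), fix $\vartheta'\in(\vartheta,1)$. Write $v=bv_1$, where $b$ is the Blaschke product over the zeros $w_1,\dots,w_n$ of $v$ in $|w|\le\vartheta'$. Then $|v_1|\le1$, so $\vartheta'^{\,n}\ge|u(x_0)|$ and $|v_1(0)|\ge|u(x_0)|$. In particular, $n$ is bounded independently of $x$. Harnack's inequality for $-\log|v_1|$ gives
$$|v(w)|\ge c\prod_{j}|w-w_j|\qquad(0\le w\le\vartheta),$$
with $c$ independent of $x$. The interval $\omega([1-\delta/2,1))$ has length at least $c\delta$. It therefore contains a point at distance at least $c\delta/(2n+2)$ from every $w_j$. This point gives $x'$. ∎

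Our first lower bound uses a midpoint argument in the spirit of the hiding sets of [10].

**Lemma 2.3.** *Let $\psi$ be $L$-Lipschitz on $B$, let $\|\eta\|=1$, and put $\phi=\langle\eta,\psi\rangle$. Let $x_1,\dots,x_n\in B$ with $n\ge2$, and let $K=\operatorname{conv}\{(x_i+x_j)/2:i\neq j\}$. Suppose that $\phi(x_i)\ge\beta$ for all $i$ and that $\phi<\beta-(L+1)\varepsilon$ on $K$.*

*Then a randomized algorithm that finds an $\varepsilon$-solution with probability at least $1/2$ needs at least $n/2-1$ calls in the worst case, even if $f=g=0$ and $Q$ is a known half-space.*

*Proof.* Take $Q=\{y:\langle\eta,y\rangle\ge\beta\}$ and $C_i=\operatorname{conv}(K\cup\{x_i\})$. Then $x_i$ solves the $i$th instance, whereas the pair $(K,Q)$ has no $\varepsilon$-solution.

For $z\in H$, we have $\operatorname{proj}_{C_i}z=\operatorname{proj}_Kz$ unless $\langle z-\operatorname{proj}_Kz,\,x_i-\operatorname{proj}_Kz\rangle>0$. This inequality holds for at most one $i$, because all midpoints lie in $K$.

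Fix the random choices of an algorithm with $N$ calls, and run it on $(K,Q)$ for at most $N$ calls. Its queries and its output single out at most $N+1$ indices. On every other instance it has the same run, and it fails. Averaging gives $N+1\ge n/2$. ∎

The last lemma is a form of the determinant formula for Blaschke–Potapov products. Let $\mathcal J$ be a finite set, let $Y=\ell^2(\mathbb N_0;\mathbb R^{\mathcal J})$, and let $S$ be the right shift on $Y$. Let $\rho,\theta>0$ satisfy $\rho^2+\theta^2=1$. Then $Vt=(\theta\rho^it)_{i\ge0}$ defines an isometry $V:\mathbb R^{\mathcal J}\to Y$. Put $v_j=Ve_j$.

**Lemma 2.4.** *Let $M\subset Y$ be a finite-dimensional space of finitely supported sequences with $S^*M\subset M$. Then the Gram determinant of the vectors $\operatorname{proj}_{M^\perp}v_j$, $j\in\mathcal J$, equals $\rho^{2\dim M}$.*

*Proof.* The operator $T=S^*|_M$ is nilpotent. Let $P:M\to\mathbb R^{\mathcal J}$ take the initial term of a sequence. Then $P^*P=I-T^*T$, and $W:=V^*|_M=\theta P(I-\rho T)^{-1}$. The Gram determinant is $\det(I-WW^*)=\det(I-W^*W)$. Moreover,
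$$\begin{aligned}(I-\rho T)^*(I-W^*W)(I-\rho T)&=(I-\rho T)^*(I-\rho T)-\theta^2(I-T^*T)\\&=(\rho I-T)^*(\rho I-T).\end{aligned}$$
Take determinants and use the nilpotence of $T$. ∎

## 3. Main results

Let $\psi$ be uniformly analytic, and let $L\ge1$ be a Lipschitz constant of $\psi$ on $\Omega\cap H$. Put $Z=H\times E$ and $\Psi(x)=(x,\psi(x))$. A *$\delta$-cover* is a finite family of nonempty closed convex sets $K_1,\dots,K_n\subset B\times E$ such that
$$\Psi(B)\subset\bigcup_iK_i\qquad\text{and}\qquad\|y-\psi(x)\|\le\delta\quad\forall(x,y)\in\bigcup_iK_i.$$
A cover does not depend on the instance. We use it in the following algorithm for problem (4).

**Algorithm 3.1.** Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/6$. Choose a $\delta$-cover $K_1,\dots,K_n$ and points $z_i\in K_i$. Set $i=1$.

*Step 1.* Write $z_i=(x,y)$. If $x$ is an $\varepsilon$-solution, return $x$.

*Step 2.* Put $v=(d_f(x),0)$ if $r_f(x)>\varepsilon$, and $v=(0,d_g(\psi(x)))$ otherwise.

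*Step 3.* Replace $z_i$ by $\operatorname{proj}_{K_i}[z_i-\delta v/\|v\|]$.

*Step 4.* Move cyclically to the next index $i$ and return to Step 1.

**Proposition 3.2.** *Algorithm 3.1 returns an $\varepsilon$-solution after at most $cn\varepsilon^{-2}$ calls.*

*Proof.* Let $u\in B$ solve (4), and choose $i$ with $\Psi(u)\in K_i$. By Lemma 2.1, every update of $z_i$ satisfies
$$\langle v/\|v\|,z_i-\Psi(u)\rangle\ge\varepsilon/3-\delta=\delta.$$
It therefore decreases $\|z_i-\Psi(u)\|^2$ by at least $\delta^2$. Initially this quantity is at most $4+(2L+1)^2$, and each cycle uses at most $5n$ calls. ∎

We now construct small covers. Suppose that $k=k(\psi)$ satisfies $1\le k<\infty$. Since rank is lower semicontinuous, there are $x_0\in\operatorname{int}B$ and $\phi=\langle\eta_0,\psi\rangle$ such that $\nabla^2\phi(x_0)$ has rank $k$. Let $e_1,\dots,e_k$ be an orthonormal basis of its range, and put
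$$\pi(x)=(D\phi(x)e_j)_{j\le k}\in\mathbb R^k,\qquad J(x)=D\pi(x),\qquad\Delta(x)=\det\big(J(x)J(x)^{\mathsf T}\big).$$
The open set $G=\{x\in\operatorname{int}B:\Delta(x)>0\}$ contains $x_0$. For $x\in G$, the space $H_x=\ker J(x)$ has codimension $k$ and contains $\ker\nabla^2\phi(x)$. By the maximality of $k$, we have $H_x=\ker\nabla^2\phi(x)$.

The next proposition combines two classical arguments. They are the straightness of the fibers of a degenerate gradient map [9] and the rank argument of Flanders [6].

**Proposition 3.3.** *Let $x\in G$. Near $x$, each fiber of $\pi$ is an open part of an affine subspace $x'+H_{x'}$. Moreover, $\psi$ is affine on $(x+H_x)\cap\Omega$.*

*Proof.* Choose a neighborhood $O\subset G$ of $x$ on which the submersion $\pi$ is the first coordinate of a chart onto a product of balls. The derivatives of $\nabla\phi$ and of $\phi-\langle\nabla\phi,\cdot\rangle$ vanish on $H_{x'}$ at each $x'\in O$. Hence there are smooth maps $a,b$ with
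$$\nabla\phi(x')=a(\pi(x')),\qquad\phi(x')=\langle a(\pi(x')),x'\rangle+b(\pi(x')).\tag{5}$$
Differentiate the second identity and use the first. Since $J(x')$ is onto, we obtain
$$Da(t)^*x'+\nabla b(t)=0\qquad\text{whenever }\pi(x')=t.$$
As $\langle a(t),e_j\rangle=t_j$, the map $Da(t)$ is injective. So each fiber, a submanifold of codimension $k$, lies in a closed affine subspace of codimension $k$. It is therefore open in that subspace.

Now let $x'\in G$, let $w\in H_{x'}$ be a unit vector, and let $\eta\in E$. Put $R=\operatorname{ran}\nabla^2\phi(x')$. On the $(k+1)$-dimensional space $R\oplus\mathbb Rw$, the Hessian form of $\langle\eta_0+t\eta,\psi\rangle$ at $x'$ has determinant
$$t\,\det\big(\nabla^2\phi(x')|_R\big)\,\langle\eta,D^2\psi(x')[w,w]\rangle+O(t^2).$$
This vanishes for all $t$, because the rank is at most $k$. Hence $D^2\psi(x')[w,w]=0$, and $\psi$ is affine on $x+H_x$ near $x$. The identity theorem extends this to the convex set $(x+H_x)\cap\Omega$. ∎

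Proposition 3.3 gives no bound on the size of the family of affine pieces. The ball is not compact, and the family may degenerate where $\Delta$ vanishes. We obtain a bound by adapting the dimension count that Siegel [13] used for fields of meromorphic functions.

**Proposition 3.4.** *If $k=k(\psi)<\infty$, then for all small $\delta>0$ there is a $\delta$-cover with at most $\delta^{-k}(\log\frac1\delta)^c$ members.*

*Proof.* If $k=0$, then $\psi$ is affine and $\Psi(B)$ itself is a cover. Let $k\ge1$.

*Step 1: coordinates for the affine pieces.* For $x\in G$, let $\Pi(x)=I-J^{\mathsf T}(JJ^{\mathsf T})^{-1}J$ be the orthogonal projection onto $H_x$. Put
$$T(x)=D\Psi(x)\Pi(x),\qquad\Phi(x)=\big(T(x),\ \Psi(x)-T(x)x\big).$$
Thus $\Phi$ takes values in the Banach space $X=\mathcal L(H,Z)\times Z$ with the sum norm. It encodes the affine map $u\mapsto\Psi(x)+T(x)(u-x)$, whose range is the closed affine subspace
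$$\Lambda_x=\Psi(x)+D\Psi(x)H_x.$$
Evaluating the maps encoded by $\Phi(x)$ and $\Phi(x')$ at $u=x$ gives
$$\operatorname{dist}(\Psi(x),\Lambda_{x'})\le\|\Phi(x)-\Phi(x')\|\qquad(x,x'\in G).\tag{6}$$

The map $\Phi$ has three further properties.

- We have $\|\Phi\|\le c_1$ on $G$ for some $c_1\ge1$, because $\|\Pi\|\le1$.
- By Cramer's rule, $\Delta$ and $\Delta\Phi$ extend to bounded holomorphic maps on $\Omega$.
- By Proposition 3.3, $\Phi$ is constant on the local fibers of $\pi$. So $\Phi=\gamma\circ\pi$ near $x_0$, where $\gamma$ is a smooth function of $k$ variables.

Apply Lemma 2.2(ii) to a multiple of $\Delta$. For a suitable $c_0$, every point of $B$ lies within $\delta$ of
$$G_\delta=\{x\in G:\Delta(x)\ge\delta^{c_0}\}.$$
Put $\ell=\log(1/\delta)$. We claim that, for small $\delta$,
$$x_1,\dots,x_n\in G_\delta,\quad\|\Phi(x_i)-\Phi(x_j)\|\ge\delta\ \ (i\ne j)\quad\Longrightarrow\quad n\le\delta^{-k}\ell^{c}.\tag{7}$$
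We may assume that $n\ge2$.

*Step 2: reduction to few coordinates.* Let $m_0=\lceil\ell^2\rceil$. Let $X_0\subset X$ be spanned by the Taylor coefficients of $\gamma$ at $\pi(x_0)$ of order less than $m_0$. Then $d=\dim X_0\le m_0^k$.

If $\lambda\in X^*$ has norm one and annihilates $X_0$, then $\lambda(\Delta\Phi)$ vanishes to order $m_0$ at $x_0$. By Lemma 2.2(i), it is bounded by $c\vartheta^{m_0}$ on $B$. For small $\delta$, the Hahn–Banach theorem gives
$$\operatorname{dist}(\Phi(x_i),X_0)\le c\vartheta^{m_0}\delta^{-c_0}\le\frac{\delta}{8m_0^k}.$$
In particular, $d\geq1$.

Extend the coordinate functionals of an Auerbach basis of $X_0$ to functionals $\lambda_1,\dots,\lambda_d$ of norm one on $X$. Then $\|z\|\le d\max_\nu|\lambda_\nu(z)|$ on $X_0$. For $i\ne j$, the difference $\Phi(x_i)-\Phi(x_j)$ lies within $\delta/(4d)$ of a vector in $X_0$ of norm at least $3\delta/4$. So some $\lambda_\nu$ has modulus at least $\delta/(2d)$ on this difference. Put
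$$\Theta=\frac{(\lambda_1\Phi,\dots,\lambda_d\Phi)}{2c_1\sqrt d},\qquad\sigma=\frac{\delta}{4c_1d^{3/2}},\qquad h_i(x)=\sum_{\nu=1}^d\big(\Theta_\nu(x)-\Theta_\nu(x_i)\big)^2.$$
Then $h_i(x_i)=0$, and $\sigma^2\le h_i(x_j)\le1$ for $j\ne i$. Also, $\Delta^2h_i$ extends holomorphically to $\Omega$ with a bound independent of $\delta$ and $i$.

*Step 3: counting.* Let $s=\lceil2\sigma^{-1}\log(4n)\rceil$, let $\mathcal T_s$ be the Chebyshev polynomial of degree $s$, and put
$$q(t)=\mathcal T_s(1+\sigma^2-t)\big/\mathcal T_s(1+\sigma^2).$$
We have $\mathcal T_s(1+\sigma^2)\ge\frac12(1+\sigma)^s\ge2n$. Hence $q(0)=1$ and $|q|\le1/(2n)$ on $[\sigma^2,1]$. The moduli of the coefficients of $q$ sum to at most $c^s$. Therefore
$$u_i=\Delta^{2s}q(h_i)$$
extends holomorphically to $\Omega$, with $|u_i|\le c^s$.

Near $x_0$, each $q(h_i)$ is a smooth function of the $k$ variables $\pi(x)$. Let $m$ be the largest integer with $m^k<n$. There are fewer than $n$ Taylor coefficients of order less than $m$ in $k$ variables. So there is a nontrivial real combination
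$$u=\sum_ia_iu_i\qquad\text{with}\qquad u(x)=O(\|x-x_0\|^m).$$
After scaling and renumbering, $a_1=1=\max_i|a_i|$. Evaluate $u$ at $x_1$ and apply Lemma 2.2(i):
$$\tfrac12\delta^{2c_0s}\le\Delta(x_1)^{2s}\Big(1-\frac{n-1}{2n}\Big)\le|u(x_1)|\le nc^s\vartheta^m.$$
Taking logarithms gives $m\le cs\ell$. Thus
$$n^{1/k}\le m+1\le c\,\delta^{-1}\ell^{3k+1}\log(4n),$$
which implies (7).

*Step 4: the cover.* By (7), there is a finite maximal family $x_1,\dots,x_n$ of the kind considered there. Put
$$K_i=\{z\in B\times E:\operatorname{dist}(z,\Lambda_{x_i})\le(L+2)\delta\}.$$
Every $x\in B$ lies within $\delta$ of some $x'\in G_\delta$. By maximality and (6), $\Psi(x')$ lies within $\delta$ of some $\Lambda_{x_i}$. Hence $\Psi(x)\in K_i$.

Conversely, let $(x,y)\in K_i$, and let $(x',y')$ be its projection onto $\Lambda_{x_i}$. If $(L+2)\delta<\tau$, then $x'\in\Omega$, and Proposition 3.3 gives $y'=\psi(x')$. So $\|y-\psi(x)\|\le(L+1)(L+2)\delta$. Rescaling $\delta$ completes the proof. ∎

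**Theorem 3.5.** *Let $\psi$ be uniformly analytic and let $k=k(\psi)$. The following are equivalent.*

*(i) $N_\psi(\varepsilon)=O(\varepsilon^{-\alpha})$ as $\varepsilon\to0$, for some $\alpha<\infty$.*

*(ii) For instances with $f=g=0$ and $Q$ a half-space, a randomized algorithm finds an $\varepsilon$-solution with probability at least $1/2$, using a number of calls polynomial in $1/\varepsilon$.*

*(iii) There is a nonempty open set $O\subset B$ such that $\nabla^2\langle\eta,\psi\rangle(x)$ has finite rank for all $x\in O$ and $\eta\in E$.*

*(iv) $k<\infty$.*

*(v) For some $p<\infty$, every point of a dense subset of $B$ lies on a closed affine subspace of codimension at most $p$ on whose intersection with $\Omega$ the operator $\psi$ is affine.*

*If these conditions hold, then for small $\varepsilon$ Algorithm 3.1 gives*
$$N_\psi(\varepsilon)\le\varepsilon^{-k-2}\big(\log\tfrac1\varepsilon\big)^c.\tag{8}$$
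*In all cases, for each integer $j$ with $3\le j\le k$ and small $\varepsilon$, the task in (ii) requires at least $c_j\varepsilon^{-(j-2)/4}$ calls, where $c_j>0$.*

*Proof.* Propositions 3.2 and 3.4 show that (iv) implies (8), and hence (i). Clearly (i) implies (ii).

Next, we prove the lower bound, which also shows that (ii) implies (iv). Choose a unit vector $\eta$ and $x\in\operatorname{int}B$ such that the Hessian of $\phi=\langle\eta,\psi\rangle$ at $x$ has rank at least $j$. After changing the sign of $\eta$ if necessary, this Hessian is positive definite on a subspace $W$ of dimension $d=\lceil j/2\rceil\ge2$. So $\phi$ is $\mu$-strongly convex, for some $\mu>0$, on a small ball of $x+W$ contained in $B$.

This ball contains a regular piece of a level set $\{\phi=\beta\}$, of dimension $d-1$. For small $\sigma$, this piece contains $n\ge c\sigma^{-(d-1)}$ points at mutual distances at least $\sigma$. By strong convexity, $\phi\le\beta-\mu\sigma^2/8$ on the convex hull of their midpoints. Take $\sigma^2=16(L+1)\varepsilon/\mu$. Lemma 2.3 gives a lower bound of order $\varepsilon^{-(d-1)/2}\ge\varepsilon^{-(j-2)/4}$.

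Clearly (iv) implies (iii). Suppose that (iii) holds. By Baire's theorem, one of the closed sets
$$\{(x,\eta)\in O\times E:\operatorname{rank}\nabla^2\langle\eta,\psi\rangle(x)\le j\}$$
has an interior point. The minors of order $j+1$ of the Hessian are analytic in $(x,\eta)$, so they vanish identically. This gives (iv).

Finally, (iv) implies (v). This is trivial for $k=0$, and otherwise it follows from Proposition 3.3 and the density of $G$. Conversely, a symmetric form that vanishes on a subspace of codimension $p$ has rank at most $2p$. So (v) and continuity give $k\le2p$. ∎

**Remark 3.6.** (i) Weak continuity and strong monotonicity do not ensure a polynomial rate for (4). Let $\chi$ be real analytic near $[-1,1]$ and not affine, with $\chi(0)=0$. The operator $\psi(x)=(\chi(x_i))_i$ is uniformly analytic and weakly continuous on the ball of $\ell^2$. It is strongly monotone if $\chi'>0$. Its Hessians are $\operatorname{diag}(\eta_i\chi''(x_i))$, so $k(\psi)=\infty$.

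(ii) Analyticity cannot be replaced by smoothness. Let $\chi$ be a $C^\infty$ function with compact support in $(\frac34,\infty)$ and $\chi(1)=1$. On the ball of $\ell^2(\mathbb N_0)$, put
$$\psi(x)=x+\Big(\sum_{j\ge1}a_j\chi(x_j)\Big)e_0,\qquad a_j=\frac{a}{\log(j+1)}.$$
At most one term is nonzero at any point near $B$. So each derivative is bounded and $k(\psi)=1$. The operator is weakly continuous, and it is strongly monotone for small $a>0$. Yet Lemma 2.3, with the points $e_1,\dots,e_n$, $\eta=e_0$ and $\beta=a_n$, gives $N_\psi(\varepsilon)\ge e^{c/\varepsilon}$ for small $\varepsilon$.

(iii) The affine subspaces in Theorem 3.5(v) cannot always be chosen parallel. On $\mathbb R\times\ell^2(\mathbb N_0)$, let $\psi(s,w)=\langle a(s),w\rangle^2$, where $a(s)=(s^j/j!)_{j\ge0}$. The range of the Hessian lies in the span of $(1,0)$, $(0,a(s))$ and $(0,a'(s))$, so $k(\psi)\le3$. However, if $\psi$ is everywhere affine in a direction $(0,w)$, then $\langle a(s),w\rangle=0$ for all $s$, and so $w=0$.

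For polynomials, the phenomenon in (iii) does not occur. The criterion then singles out the operators with separable variables in the sense of Golub and Pereyra [8], and the cover is an explicit grid.

**Corollary 3.7.** *Let $\psi:H\to E$ be a continuous polynomial. Then $N_\psi$ is polynomially bounded if and only if there is a finite-dimensional subspace $H_0\subset H$ such that $w\mapsto\psi(s+w)$ is affine on $H_0^\perp$ for every $s\in H_0$. In this case, $N_\psi(\varepsilon)=O(\varepsilon^{-\dim H_0-2})$.*

*Proof.* Suppose that $N_\psi$ is polynomially bounded, so that $k(\psi)<\infty$. We may assume that $k(\psi)\ge1$. Let $R=\operatorname{ran}\nabla^2\phi(x_0)$. Since $\phi$ is a polynomial, the space $H_0=\operatorname{span}\nabla\phi(x_0+R)$ is finite-dimensional.

The restriction of $\pi$ to $x_0+R$ is a local diffeomorphism at $x_0$. So (5) shows that $\nabla\phi(x)\in H_0$ for all $x$ near $x_0$, and hence $H_0^\perp\subset H_x$. By Proposition 3.3, $D^2\psi(x)[w,w]=0$ for these $x$ and all $w\in H_0^\perp$. This polynomial identity then holds for every $x$.

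Conversely, let $H_0$ be given, and let $L'\ge1$ be a Lipschitz constant of $\psi$ on $2B$. Take a $\delta/(2L')$-net $\{s_i\}$ of $B\cap H_0$ with $O(\delta^{-\dim H_0})$ points. With $s\in H_0$ and $w\in H_0^\perp$, the sets
$$K_i=\{(s+w,y)\in B\times E:\ \|s-s_i\|\le\delta/(2L'),\ \|y-\psi(s_i+w)\|\le\delta/2\}$$
form a $\delta$-cover. Apply Proposition 3.2. ∎

Algorithm 3.1 shares no information between the members of the cover. Our last result shows that, for a basic model, no deterministic algorithm can do better. Let $p\ge1$, let $H=E=\mathbb R^p\times(\ell^2)^{p+1}$, and put
$$\psi(s,w_0,w_1,\dots,w_p)=\big(s,\ w_0,\ (2+s_1)w_1,\dots,(2+s_p)w_p\big).\tag{9}$$
This describes one calibrated channel and $p$ channels with unknown gains. The operator is weakly continuous and $\frac12$-strongly monotone on $B$, and $k(\psi)=2p$. Each scalar component has at most $p$ negative eigenvalues. Nevertheless, the cost of the nonlinearity is a factor $\varepsilon^{-p}$, rather than the factor $\varepsilon^{-p/2}$ of [16].

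**Theorem 3.8.** *For the operator (9), $N_\psi(\varepsilon)=\Theta(\varepsilon^{-p-2})$ as $\varepsilon\to0$. The lower bound holds even if $f$ and $g$ are $1$-inverse strongly monotone.*

*Proof.* The upper bound follows from Corollary 3.7. For the lower bound, we combine a resisting oracle of the kind used by Nemirovsky [12] with Lemma 2.4. All constants depend only on $p$.

*Step 1: the instances.* Let $m\ge2$, $\mathcal J=\{1,\dots,m\}^p$, $\theta=1/m$ and $a=(3p+2)^{-1/2}$. Let $\rho,Y,S,V,v_j$ be as in Lemma 2.4. Regard $\mathbb R^m$ as a subspace of $\ell^2$. Split the calibrated channel orthogonally as
$$w_0=(b,t,\xi_1,\dots,\xi_p,z)\in\mathbb R\times\mathbb R^{\mathcal J}\times(\mathbb R^m)^p\times\ell^2.$$
Each instance is determined by a linear isometry $U:Y\to\ell^2$ and an index $j\in\mathcal J$.

The set $C$ is the same for all instances. It is defined by
$$t\ge0,\qquad\sum_{i\in\mathcal J}t_i=a,\qquad\xi_l=w_l=\sum_{i\in\mathcal J}t_ie_{i_l}\quad(1\le l\le p).$$
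Put $\Sigma=\operatorname{diag}(2+a\nu/m)_{\nu=1}^m$. The set $Q$ is defined by $w_l=\Sigma\xi_l$ for $1\le l\le p$, together with
$$U^*z\in D_j:=\{v\in Y:\ \|v\|\le a,\ \ \langle v,v_i\rangle\le\tfrac34a\ \ \forall i\ne j\}.$$
In both sets, the remaining coordinates are free.

Define $F:H\to Y\times\mathbb R$ and maps $T_\pm$ on $Y\times\mathbb R$ by
$$Fx=(U^*z-Vt,\ b),\qquad T_\pm(v,b)=(\rho Sv,\ \pm\theta\|v\|).$$
Set
$$f=\tfrac14F^*(I-T_+)F,\qquad g=\tfrac14F^*(I-T_-)F.$$
The maps $T_\pm$ are nonexpansive, and $\|F\|^2\le2$. Hence $f$ and $g$ are $1$-inverse strongly monotone.

Consider the point $u$ with
$$s_l=aj_l/m,\qquad b=0,\qquad t=ae_j,\qquad\xi_l=w_l=ae_{j_l},\qquad z=aUv_j.$$
It lies in $B\cap C$, and $\psi(u)\in Q$. Also $Fu=F\psi(u)=0$. Thus $u$ solves (4).

*Step 2: an approximate solution determines $j$.* Let $x$ be an $\varepsilon$-solution, with $\varepsilon<1$, and let $x'=\operatorname{proj}_Cx$. Then $\|x-x'\|\le\varepsilon$ and $\operatorname{dist}(\psi(x'),Q)\le c\varepsilon$. Hence
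$$\|(\Sigma-(2+s'_l)I)\xi'_l\|\le c\varepsilon\qquad(1\le l\le p).$$
Choose $i_l\in\{1,\dots,m\}$ so that $ai_l/m$ is nearest to $s_l'$, taking the smaller index in case of a tie. The index $i=(i_1,\dots,i_p)$ depends only on $x$.

We have $|a\nu/m-s_l'|\ge a|\nu-i_l|/(2m)$ for every $\nu$. So the Cauchy–Schwarz inequality gives $\sum_{\nu\ne i_l}\xi'_{l,\nu}\le cm\varepsilon$. Since the $\xi_l'$ are the marginals of $t'$, it follows that
$$\|t-ae_i\|\le cm\varepsilon.$$

The coordinate $b$ is free in $C$ and in $Q$. Therefore the $b$-components of the two residual vectors are $\frac18(b\mp\theta\|U^*z-Vt\|)$. Both have modulus at most $\varepsilon$, so $\|U^*z-Vt\|\le8m\varepsilon$. Consequently,
$$\|U^*z-av_i\|\le cm\varepsilon.$$
But $U^*z$ lies within $\varepsilon$ of $D_j$. Hence there is $c_2>0$ such that $i=j$ whenever $m\varepsilon\le c_2$. We take $m=\lfloor c_2/\varepsilon\rfloor$.

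*Step 3: answering the calls.* Consider a correct deterministic algorithm with at most $N$ calls. We answer its calls while maintaining three objects:

- a space $M$ as in Lemma 2.4, initially the space of sequences supported at $0$;
- a set $\mathcal E\subset\mathcal J$ of excluded indices, initially empty;
- the restriction of $U$ to $R=M+\operatorname{span}\{v_i:i\in\mathcal E\}$, initially an arbitrary isometry.

Whenever $R$ grows, we extend $U$ isometrically. We map the new orthogonal directions to vectors orthogonal to the $z$-components of all queries so far, including the current one. At the end, we extend $U$ to $Y$ in the same way. Thus, at each query, the vector $v=U^*z$ belongs to the current $R$ and is already determined.

A call to $\operatorname{proj}_C$ involves neither $U$ nor $j$.

For a call to $f$ or $g$, all components of the answer except the $z$-component are determined by $(v,t,b)$. The $z$-component is
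$$\tfrac14U(I-\rho S)(v-Vt).$$
Write $v=v'+Vt'$ with $v'\in M$. The range of $(I-\rho S)V$ consists of sequences supported at $0$. Hence $(I-\rho S)(v-Vt)\in M+\mathbb RSv'$. We add $Sv'$ to $M$ and answer. The inclusion $S^*M\subset M$ is preserved.

For a call to $\operatorname{proj}_Q$, only the $z$-component $z+U(\operatorname{proj}_{D_j}v-v)$ depends on the instance. Let $\bar v$ be the projection of $v$ onto the ball of radius $a$. There are two cases.

*Case 1.* We have $\langle\bar v,v_i\rangle\le\frac34a$ for all $i$. Then $\operatorname{proj}_{D_j}v=\bar v\in R$ for every $j$.

*Case 2.* We have $\langle\bar v,v_i\rangle>\frac34a$ for some $i$. Let $\hat v$ be the projection of $v$ onto the intersection of the ball with $\{\langle\cdot,v_i\rangle\le\frac34a\}$. Then $\hat v\in\operatorname{span}\{v,v_i\}$ and $\langle\hat v,v_i\rangle=\frac34a$. Its inner products with the other $v_{i'}$ are at most $\frac{\sqrt7}4a<\frac34a$. Hence $\operatorname{proj}_{D_j}v=\hat v$ for every $j\ne i$. We add $i$ to $\mathcal E$ and answer with $\hat v$. Just before this addition, $\bar v\in R$ gives
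$$\operatorname{dist}(v_i,R)^2\le1-\tfrac9{16}<\tfrac12.\tag{10}$$

*Step 4: the count.* At the end, all answers agree with the instance $(U,j)$ for every $j\notin\mathcal E$. By Step 2, one output cannot serve two such indices. Hence $|\mathcal E|\ge m^p-1$. Also, $\dim M\le m^p+N$.

Order $\mathcal J$ so that the excluded indices come first, in the order of their exclusion. The Gram determinant in Lemma 2.4 is the product of the squared distances from each $v_i$ to the span of $M$ and the preceding vectors. Each factor is at most one. Since $M$ only grows, (10) bounds the factor of each excluded index by $\frac12$. Therefore
$$(1-m^{-2})^{m^p+N}\le\rho^{2\dim M}\le2^{-(m^p-1)}.$$
As $-\log(1-m^{-2})\le2m^{-2}$, we conclude that
$$N\ge\tfrac{\log2}{2}\,m^2(m^p-1)-m^p\ge c\,\varepsilon^{-p-2}$$
for small $\varepsilon$. ∎
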